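# VARIANCE FUNCTION ESTIMATION VIA MODEL AVERAGING: A FREEZING TRANSITION AND A GAIN OF HALF A DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random design Gaussian heteroscedastic regression, the mean and the log-variance are fitted by maximum likelihood with piecewise polynomials on all equipartitions into at most $\sqrt n$ cells. We determine what is gained by averaging the fits instead of selecting one. The design density is smooth and positive, and both functions are smooth and lie outside all the models. Let the log-variance pieces have degree less than $t$. Penalized likelihood weights have a phase transition at an explicit temperature, of order $n^{1/(4t+2)}$ up to logarithms. Below it the loss is governed by a Poisson–Dirichlet law, and the usual AIC and BIC weights gain nothing over selection. Moderately above it, AIC weights for step functions reduce the loss to $4/9$ of its value under selection. A flat average improves the integrated squared error from the order $n^{-2t/(2t+1)}$ to $n^{-(2t+1)/(2t+2)}$. If very coarse partitions for the mean are excluded, no convex combination has a smaller order of error, even with weights that depend on the true functions.

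*Key words and phrases*: heteroscedastic regression, model averaging, information criteria, regular partitions, random energy model, variance function estimation.

## I. Introduction

For the regression model

$$Y=m(X)+\sigma(X)\epsilon \tag{1}$$

with Gaussian errors, Ledwina and Mielniczuk (2010) proposed to fit $m$ and $v=\log\sigma^2$ jointly by piecewise polynomials on equipartitions into $k$ and $l$ cells, and to choose $(k,l)$ by a BIC-type rule. They proved consistency for a fixed finite list of models. Their simulations use growing lists and functions outside the list, a case which their Remark 5 leaves open.

Oracle inequalities for related selection rules were obtained by Gendre (2008) and, for histograms, by Saumard and Navarro (2021); see also Birgé and Rozenholc (2006). Minimax and adaptive rates for variance functions are studied by Cai and Wang (2008) and Shen et al. (2020).

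Once all the fits have been computed, one may average them. The standard weights are exponentials of an information criterion (Buckland et al. (1997), Hjort and Claeskens (2003)). Oracle inequalities for exponential weights compare the average with the best member of the weighted family (Leung and Barron (2006), Dalalyan and Salmon (2012)). For nested orthogonal regression models, averaging improves on selection by at most a constant factor (Peng and Yang (2022)). Averaging over shifted or random partitions can improve the rate (Scott (1985), Arlot and Genuer (2014), Mourtada et al. (2020)). Equipartitions of different sizes are neither nested nor shifted, and neither group of results applies to them.

We give three results for this list. They assume a smooth positive design density and smooth $m$ and $v$, as specified in Sec. II.A. Theorem 1 needs both functions to lie outside all the models, and Theorem 3 needs this for $v$.

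1. Theorem 1 gives the exact first order loss of penalized likelihood weights, for penalties that include AIC and BIC and for temperatures up to $n^\tau$, $\tau<1/(2t+1)$. There is a sharp critical temperature. The customary weights lie far below it and collapse onto one partition for the variance. The selection rule of Ledwina and Mielniczuk is the case of temperature zero.
2. Theorem 2 shows that a flat average over a block of partitions attains the rate $n^{-2\beta/(2\beta+1)}$ for Hölder smoothness $\beta\in[t,t+1/2]$, also when $\beta$ is unknown. Single fits stop improving at $\beta=t$.
3. Theorem 3 shows that this gain of half a derivative is the largest possible. It holds for each fixed $v$ and all convex weights, on the part of the list where $k$ is not too small.

The first result rests on the fact that the likelihoods of neighbouring equipartitions, after a common term is removed, are almost independent. They therefore behave like the random energy model of Derrida (1981), whose low temperature weights were described by Ruelle (1987). Increments of selection criteria were studied through their variances by Arlot and Lerasle (2016), and through a Brownian approximation for nested trigonometric models by Maillard (2021). For fixed lists, the tendency of posterior weights to favour one of several equally wrong models was noted by Yang and Zhu (2018). The other two results are arithmetic: the approximation errors of different equipartitions cancel on average, except near rational points.

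The framework and results are in Sec. II, and the theorems are proved in Sec. III. The properties of the family used there are verified in two appendices.

## II. Statistical framework and results

### A. The models and the assumptions

We observe $n$ independent copies of $(X,Y)$ from (1). Here $X$ has density $f$ on $[0,1]$, and $\epsilon\sim N(0,1)$ is independent of $X$. Let $\mathcal S^t_l$ be the space of functions which are polynomials of degree less than $t$ on each of $l$ equal cells.

Fix integers $s,t\ge1$ and $B>0$. In the model $\mathcal P_{kl}$ the mean belongs to $\mathcal S^s_k$ and the log-variance to $\mathcal S^t_l$. All coefficients in the cellwise Legendre basis, normalized to supremum one, are bounded by $B$ in modulus. Let $(\hat m_{kl},\hat v_{kl})$ be any maximum likelihood estimator in $\mathcal P_{kl}$. Let $\Lambda_{kl}$ be twice its log-likelihood ratio against the true pair $(m,v)$. The lists are

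$$\mathcal M_n=\{(k,l):1\le k,l\le\sqrt n\},\qquad \mathcal M_n'=\{(k,l)\in\mathcal M_n:k\ge n^{1/(4s)}\}.$$

The loss of an estimator $\hat v$ is

$$R(\hat v)=\frac n2\int_0^1(\hat v-v)^2f\,dx .$$

All our estimators are bounded, so $R(\hat v)/n$ has the order of the integrated squared error of $e^{\hat v}$ as an estimator of $\sigma^2$.

Condition (A0) below is assumed throughout, and the other two where stated.

**(A0)** $f\in C^1[0,1]$ is positive, $m\in C^s$, $v\in C^t$, and $\|m\|_\infty,\|v\|_\infty<B$.

**(A1)** $v\in C^{t+1}$ and $v^{(t)}\not\equiv0$.

**(A2)** $m\in C^{s+1}$ and $m^{(s)}\not\equiv0$.

Let $\phi_0,\phi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, extended by zero. Let $p$ be the 1-periodic function which on $[0,1)$ is the multiple of $\phi_t$ with leading coefficient $1/t!$. Put

$$A=\frac12\int_0^1p^2\int_0^1(v^{(t)})^2f,\qquad \gamma_t=\sum_{i,j<t}\int_{-1}^1\Big(\int\phi_j(x)\phi_i(x-z)\,dx\Big)^2dz .$$

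Then $0<\gamma_t<t$ (see Appendix I), and $\gamma_1=2/3$.

The letters $c,C$ denote positive constants which may change from line to line. "Whp" means with probability tending to one. We write $O^*(x)$ for a quantity bounded by $x\log^Cn$. Bounds on random quantities hold whp, uniformly in the indices involved. The norm and inner product are those of $L^2[0,1]$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

### B. Properties of the family

Set $\omega=\sqrt{f/2}$ and $g=\omega v^{(t)}$. Let $P_l$ be the orthogonal projection onto $\omega\mathcal S_l^t$, and put

$$r_l=\sqrt n\{\omega v-P_l(\omega v)\},\qquad b_l=\|r_l\|^2,\qquad e_{kl}=\sqrt n\,\omega(\hat v_{kl}-v).$$

Thus $R(\hat v_{kl})=\|e_{kl}\|^2\ge b_l$. For a Gaussian white noise $W$ let

$$G_l=\|P_lW\|^2-2W(r_l)-b_l .$$

A tilde marks the analogous objects for the mean. They are built from $\tilde\omega=\sqrt f/\sigma$, $\mathcal S^s_k$, $m$ and an independent white noise $\tilde W$.

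The first two properties are analytical.

**(C1)** If $v\in C^\beta$ with $t\le\beta\le t+1$, then, uniformly in $x$,
$$r_l(x)=\sqrt n\{l^{-t}g(x)p(lx)+O(l^{-\beta})\}.$$
Under (A1), $b_l=nAl^{-2t}\{1+O(1/l)\}$ and $b_l\ge cnl^{-2t}$ for all $l$. The analogous statements hold for the mean under (A2).

**(C2)** Assume (A1). Let $1/x\le\delta\le1/10$, and let $l\ne l'$ lie within $\delta x$ of $x$. Then
$$\operatorname{tr}(P_lP_{l'})=x\{\gamma_t+O(\delta)\},\qquad \langle r_l,r_{l'}\rangle=nAx^{-2t}\{\rho(l-l')+O(\delta)\},$$
where $|\rho(j)|\le\min(\rho_0,C/|j|)$ for $j\neq0$, and $\rho_0<1$.

The next two describe the estimators. Put $\kappa_0=1/(10\max(s,t))$ and
$$\eta=\sqrt{(k+l)/n}+k^{-s}+l^{-t}.$$

**(C3)** The sample, $W$ and $\tilde W$ can be constructed on one probability space so that, for $(k,l)\in\mathcal M_n$ with $k,l\ge n^{\kappa_0}$,
$$\|e_{kl}-(P_lW-r_l)\|_\infty=O^*(\sqrt n\,\eta^2),\qquad \Lambda_{kl}=\tilde G_k+G_l+O^*(n\eta^3).$$

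**(C4)** There are nonrandom functions $v_l^*$ such that, on $\mathcal M_n'$,
$$\|\hat v_{kl}-v^*_l\|_\infty=O^*(\sqrt{l/n}),\qquad\|\hat m_{kl}-m\|_\infty=O^*(\sqrt{(k+l)/n}+k^{-s}).$$
Under (A1) and (A2), whp $\Lambda_{kl}\le-cn^{4/5}$ for all $(k,l)\in\mathcal M_n$ with $\min(k,l)<n^{\kappa_0}$.

The last two concern *quadratic forms* $Z=\langle W,HW\rangle-\operatorname{tr}H+W(\alpha)$, where the operator $H$ is symmetric and of finite rank.

**(C5)** $\operatorname{Var}Z=2\operatorname{tr}H^2+\|\alpha\|^2$, and $P\{Z>(2x\operatorname{Var}Z)^{1/2}+2\|H\|x\}\le e^{-x}$ for $x>0$.

**(C6)** Let $\zeta_l$ be quadratic forms of unit variance, indexed by at most $\sqrt n$ integers. Suppose their operators have norms at most $n^{-c}$, and that for some $\rho_1<1$
$$|\operatorname{Cov}(\zeta_l,\zeta_{l'})|\le\min\{\rho_1,\;C/|l-l'|+n^{-c}\},\qquad l\ne l'.$$
Fix $M>0$. Then, uniformly over thresholds $z_l\in[c\sqrt{\log n},\infty]$ with $\sum_l\bar\Phi(z_l)\le M$,
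$$P(\zeta_l\le z_l\text{ for all }l)=\exp\Big\{-\sum_l\bar\Phi(z_l)\Big\}+o(1).$$

Properties (C1) and (C2) are verified in Appendix I, and (C3)–(C6) in Appendix II.

### C. Averaged estimators

For weights $w_{kl}\ge0$ which sum to one, put
$$\hat v_w=\sum_{k,l}w_{kl}\hat v_{kl},\qquad w_l=\sum_kw_{kl},\qquad Q_n=\sum_lw_l^2 .$$
The penalized likelihood weights with penalty $\lambda$ and temperature $T$ are

$$w_{kl}\propto\exp\big[\{\Lambda_{kl}-\lambda(sk+tl)\}/T\big],\qquad(k,l)\in\mathcal M_n. \tag{2}$$

They depend only on the data, since the true likelihood cancels. AIC has $\lambda=2$ and BIC has $\lambda=\log n$. The customary weights have $T=2$. Selection is the limit $T\downarrow0$, which we denote by $T=0$.

With $\mu=\lambda-1$ define

$$l_n=\Big(\frac{2nA}{\mu}\Big)^{1/(2t+1)},\qquad T_n^*=\Big\{\frac{4(t-\gamma_t+\mu)\,l_n}{3\log l_n}\Big\}^{1/2}.$$

We also use the flat averages
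$$\bar v_L=\frac1L\sum_{l=L}^{2L-1}\hat v_{k_0l},\qquad k_0=\lceil n^{1/3}\rceil .$$
To choose $L$ from the data, compute $\hat m_{k_01}$ and all $\bar v_L$ with $L$ a power of 2 from the first $n'=\lfloor n/2\rfloor$ observations, subject to $2L\le\sqrt{n'}$. Let $\check v$ be the $\bar v_L$ which minimizes
$$\sum_{i>n'}\big[\bar v_L(X_i)+\{Y_i-\hat m_{k_01}(X_i)\}^2e^{-\bar v_L(X_i)}\big].$$

### D. Main asymptotic results

For $0<\vartheta<1$, let $(y_i^\circ)$ be a Poisson process on $\mathbb R$ with intensity $e^{-y}dy$, and put $V_i=e^{y_i^\circ/\vartheta}/\sum_je^{y^\circ_j/\vartheta}$. The ranked $V_i$ have the Poisson–Dirichlet law $PD(\vartheta,0)$, and $E\sum_iV_i^2=1-\vartheta$ (Pitman and Yor (1997)).

**THEOREM 1.** *Assume (A0)–(A2). Let $w$ be given by (2), with $c\le\mu\le C\log n$ and $0\le T\le n^\tau$ for some $\tau<1/(2t+1)$. Then, for some $c'>0$, whp*

$$R(\hat v_w)=l_n\big\{\gamma_t+(t-\gamma_t+\mu/2)\,Q_n+O(n^{-c'})\big\}. \tag{3}$$

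*Suppose further that $T/T_n^*\to\vartheta\in[0,\infty]$.*

*(i) If $\vartheta=0$, then $Q_n\to1$ in probability.*

*(ii) If $0<\vartheta<1$, then $Q_n\to\sum_iV_i^2$ in distribution.*

*(iii) If $\vartheta=1$, then $Q_n\to0$ in probability.*

*(iv) If $\vartheta>1$, then whp $Q_n\le n^{-c''}$ for some $c''>0$.*

**REMARK 1.** Case (i) includes selection and the customary AIC and BIC weights, all of which have loss $(t+\mu/2)l_n\{1+o_P(1)\}$. Case (iv) gives $\gamma_tl_n\{1+o_P(1)\}$, so the approximation error disappears at first order. No knowledge of $v$ is needed to be in case (iv): any $T=n^\tau$ with $1/(4t+2)<\tau<1/(2t+1)$ will do.

**THEOREM 2.** *Assume (A0), and let $v\in C^\beta$ with $t\le\beta\le t+1/2$. If $L\asymp n^{1/(2\beta+1)}$, then whp $R(\bar v_L)\le Cn^{1/(2\beta+1)}$. The same bound holds for $\check v$, which does not use $\beta$.*

**THEOREM 3.** *Assume (A0) and (A1).*

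*(a) The best single fit has loss*
$$R^\circ:=\min_{(k,l)\in\mathcal M'_n}R(\hat v_{kl})=(t+\tfrac12)(2nA)^{1/(2t+1)}\{1+o_P(1)\}.$$

*(b) There are constants $c,C>0$ such that whp*
$$c\,n^{1/(2t+2)}\le\min_wR(\hat v_w)\le C\,n^{1/(2t+2)},$$
*where the minimum is over all probability vectors $w$ on $\mathcal M_n'$.*

The minimum in (b) is taken separately for each sample. It therefore bounds every rule for choosing convex weights on $\mathcal M_n'$, including rules that know $m$ and $v$. Combining (3) with part (a) gives the following comparison.

**COROLLARY 1.** *Under the assumptions of Theorem 1, with $t=1$, the ratio $R(\hat v_w)/R^\circ$ is $1+o_P(1)$ times the entry of the following table.*

| | $\vartheta=0$ | $\vartheta>1$ |
|---|---|---|
| AIC | $1$ | $4/9$ |
| BIC | $\frac13(\log n)^{2/3}$ | $\frac49(\log n)^{-1/3}$ |

**REMARK 2.** Ledwina and Mielniczuk used $t=1$ in their simulations. In this case, under (A0)–(A2), the integrated squared error of their ML-based rule on $\mathcal M_n$ is of order $(\log n/n)^{2/3}$. That of the best single fit is of order $n^{-2/3}$, and that of the best average is of order $n^{-3/4}$.

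**REMARK 3.** The rate in Theorem 2 is the minimax rate for smoothness $\beta$ (Shen et al. (2020)). Theorem 3 is a statement about the given list, and polynomials of higher degree can do better for very smooth $v$. The restriction to $\mathcal M_n'$ prevents a badly fitted mean from contaminating the variance fits; we do not prove the lower bounds without it. We do not treat REML fits.

## III. Proofs of the main results

### A. Proof of Theorem 1

We take $T>0$. The bounds for small $T$ are uniform in $T$, so they also cover $T=0$.

*Step 1: localization.* Put $F_l=G_l-\lambda tl$ and $D(l)=b_l+\mu tl$, and define $\tilde F_k$ and $\tilde D(k)$ likewise. By (C5),

$$F_l=-D(l)+O^*(D(l)^{1/2}), \tag{4}$$

and the same holds for the mean. For $k,l\ge n^{\kappa_0}$ we have $\eta\le n^{-c}$ and, by (C1), $n\eta^2\le C\{\tilde D(k)+D(l)\}$. So (C3) shows that the criterion in (2) equals $-\{1+o(1)\}\{\tilde D(k)+D(l)\}$. Its maximum is at least $-Cn^{1/3}\log n$.

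Call *core* the product set of pairs with $\tilde D(k)\le n^{1/3}\log^2n$ and $D(l)\le n^{1/3}\log^2n$. Since $\tau<1/3$, the last paragraph and (C4) show that the pairs outside the core have total weight at most $e^{-n^c}$. All fits are bounded, so we may delete these pairs and renormalize.

On the core, $\eta=O^*(n^{-1/3})$. Writing $e_w=\sum w_{kl}e_{kl}$, we obtain from (C3)

$$\frac{w_l}{w_{l'}}=\exp\frac{F_l-F_{l'}+O^*(1)}{T},\qquad e_w=\sum_lw_l(P_lW-r_l)+O^*(n^{-1/6}). \tag{5}$$

The function $nAx^{-2t}+\mu tx$ is convex and has its minimum at $l_n$. There $nAl_n^{-2t}=\mu l_n/2$, and the second derivative is $t(2t+1)\mu/l_n$.

For $l_n^{-1/5}\le\delta\le1/10$ let $\mathcal I_\delta=\{l:|l-l_n|\le\delta l_n\}$. For $l\notin\mathcal I_\delta$, (C1) gives $D(l)-D(\lfloor l_n\rfloor)\ge c\delta^2D(l)$. This dominates the errors in (4), and hence

$$F_l\le F_{\lfloor l_n\rfloor}-c\delta^2l_n,\qquad l\notin\mathcal I_\delta. \tag{6}$$

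Thus the weight outside $\mathcal I_\delta$ is at most $e^{-n^c}$ if $\delta=n^{-\kappa}$ with $\kappa>0$ small enough. If $T\le3T_n^*$, the same is true for the smaller window $\mathcal I=\mathcal I_\delta$ with $\delta=l_n^{-1/5}$.

*Step 2: the loss.* By (C5), for $l,l'\in\mathcal I_\delta$,
$$\langle P_lW-r_l,\,P_{l'}W-r_{l'}\rangle=\operatorname{tr}(P_lP_{l'})+\langle r_l,r_{l'}\rangle+O^*(\sqrt{l_n}).$$
For $l=l'$ the right side is $l_n\{t+\mu/2+O^*(\delta)\}$. For $l\ne l'$ we use (C2). Together with (5), this gives

$$R(\hat v_w)=l_n\{\gamma_t+(t-\gamma_t+\mu/2)Q_n+O^*(\delta+\Sigma)\},\qquad\Sigma=\sum_{l\ne l'}\frac{w_lw_{l'}}{|l-l'|}. \tag{7}$$

So (3) will follow once we show that $\Sigma\le n^{-c}$ whp.

*Step 3: almost independent energies.* From now on $\delta=l_n^{-1/5}$. Let $\bar P$ be the average of $P_l$ over $\mathcal I$. For $l\in\mathcal I$ put
$$Z_l=\langle W,(P_l-\bar P)W\rangle-\operatorname{tr}(P_l-\bar P)-2W(r_l).$$
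Then $F_l-Z_l+D(l)$ does not depend on $l$. By (C2),
$$\operatorname{tr}\{(P_l-\bar P)(P_{l'}-\bar P)\}=l_n\{(t-\gamma_t)\mathbf 1_{l=l'}+O(\delta)\}.$$
With $\varsigma^2=2(t-\gamma_t+\mu)l_n$ it follows that
$$\operatorname{Var}Z_l=\varsigma^2\{1+O(\delta)\},\qquad\operatorname{Cov}(Z_l,Z_{l'})=2\mu l_n\rho(l-l')+O(\delta\varsigma^2)\quad(l\neq l').$$
Hence the standardized variables $\zeta_l=Z_l/(\operatorname{Var}Z_l)^{1/2}$ satisfy the assumptions of (C6).

Define positive numbers $u,a,T'$ by
$$T'=\varsigma/u,\qquad a^2=\frac{T'l_n}{t(2t+1)\mu},\qquad\sqrt{2\pi}\,a\,\bar\Phi(u)=1 .$$
The solution is unique, because $a\bar\Phi(u)$ decreases from $\infty$ to $0$ as a function of $u$. We have $a=l_n^{3/4+o(1)}$ and $u^2\sim\frac32\log l_n$. Consequently $T'\sim T_n^*$.

Put
$$x_l=(l-l_n)/a,\qquad y_l=u(\zeta_l-u)-x_l^2/2 .$$
On $\mathcal I$, the error of the quadratic approximation to $D$ is $O(\mu l_n^{2/5})=o(T')$. Also, $\max_l|\zeta_l|\le C\sqrt{\log n}$ whp. Therefore, uniformly on $\mathcal I$,

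$$F_l-F_{l'}=T'\{y_l-y_{l'}+o(1)\}. \tag{8}$$

The term $O^*(1)$ in (5) is $o(T')$ as well.

The usual bounds on Mills' ratio give

$$\bar\Phi(u+z/u)\le Ca^{-1}e^{-z}\quad(z\ge-\tfrac34u^2),\qquad\bar\Phi(u+z/u)\sim\frac{e^{-z}}{\sqrt{2\pi}\,a}\quad(z\text{ bounded}). \tag{9}$$

Since $a^{-1}\sum_l\varphi(x_l)\to1$, (C6) yields $P(\max_ly_l\le y)\to\exp(-e^{-y})$. In particular, $\max_ly_l=O_P(1)$.

*Step 4: high temperature.* Let $T\ge\vartheta_1T'$ with $\vartheta_1>1$. Fix $0<\kappa<\min(1/2,\,1-1/\vartheta_1)$ and $M>0$. Divide $\{l:|x_l|\le1\}$ into blocks of length $\lceil M/\bar\Phi((1-\kappa)u)\rceil$, ignoring any remainder. The number of blocks has order $\exp\{(\kappa-\kappa^2/2)u^2\}$.

By (C6), a given block contains no $l$ with $\zeta_l>(1-\kappa)u$ with probability $e^{-M}+o(1)$. By Markov's inequality, at least half of the blocks contain such an $l$ with probability at least $1-2e^{-M}-o(1)$. As $M$ is arbitrary, whp at least $\exp\{(\kappa-\kappa^2)u^2\}$ indices satisfy $y_l\ge-\kappa u^2-1/2$.

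By (5), (6) and (8), each of them has weight at least $\exp\{-\kappa u^2/\vartheta_1-O_P(1)\}\max_{l'}w_{l'}$. The weights sum to one, so whp
$$\max_lw_l\le\exp\{-\kappa(1-\kappa-1/\vartheta_1)u^2+O_P(1)\}\le n^{-c}.$$
This proves (iv). It also gives $\Sigma\le Cn^{-c}\log n$ when $T\ge2T'$.

*Step 5: the sum $\Sigma$ for $T\le2T'$.* Fix a small $\kappa>0$, and call $l\in\mathcal I$ *high* if $y_l>-\kappa u^2$. By (5) and (8), whp every other index has weight at most $n^{-c}$. A high index has $\zeta_l>(1-\kappa)u$ and, whp, $|x_l|\le\log n$.

For $l\neq l'$, the form $\zeta_l+\zeta_{l'}$ has variance at most $2(1+\rho_1)$. By (C5), both indices are high with probability at most
$$\exp\big[-\{1-o(1)\}(1-\kappa)^2u^2/(1+\rho_1)\big].$$
The number of pairs with $|x_l|\le\log n$ and $|l-l'|\le n^\kappa$ is at most $n^\kappa e^{(1/2+o(1))u^2}$. Since $\rho_1<1$, for small $\kappa$ whp no two high indices lie within distance $n^\kappa$. Hence $\Sigma\le n^{-\kappa}+Cn^{-c}\log n$, and (3) is proved.

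*Step 6: low temperature.* For $\theta>0$ let
$$S_j(\theta)=\sum_{l\in\mathcal I}e^{jy_l/\theta},\qquad Q(\theta)=S_2(\theta)/S_1(\theta)^2,$$
and put $\vartheta_n=T/T'$. If $0<\vartheta\le1$, then (5) and (8) give $Q_n=Q(\vartheta_n)+o_P(1)$.

Let $0<\vartheta<1$. Fix $q_1,q_2>0$ and set $h_n(y)=q_1e^{y/\vartheta_n}+q_2e^{2y/\vartheta_n}$. Let $\xi_l$ be independent of each other and of $W$, with $P(\xi_l\ge y)=e^{-h_n(y)}$. Then
$$E\exp\{-q_1S_1(\vartheta_n)-q_2S_2(\vartheta_n)\}=P(\zeta_l\le z_l\text{ for all }l),\qquad z_l=u+\frac{x_l^2/2+\xi_l}{u}.$$

The probability that some $\xi_l$ is below $-\frac34u^2$ is at most $Cl_n^{4/5}e^{-3u^2/4}\to0$. Off this event, $z_l\ge u/4$ for all $l$. Since $\vartheta<1$, the variables $e^{-\xi_l}$ have a bounded moment of some order greater than one. So (9) and the weak law of large numbers give, in probability,
$$\sum_l\bar\Phi(z_l)\to\lim_nEe^{-\xi_l}=\int(1-e^{-h(y)})e^{-y}\,dy,$$
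where $h=\lim h_n$.

Apply (C6) conditionally on $(\xi_l)$. The joint Laplace transform of $(S_1,S_2)$ then converges to that of $(\sum_ie^{y_i^\circ/\vartheta},\sum_ie^{2y^\circ_i/\vartheta})$. This proves (ii), and shows that $EQ(\theta)\to1-\theta$ for each fixed $\theta<1$.

The function $Q(\theta)$ is nonincreasing, because $\log S_1$ is convex in $1/\theta$. Letting $\theta\uparrow1$ therefore proves (iii).

For (i), let $l^*$ maximize $y_l$ and fix a small $\theta$. The largest of the weights $e^{y_l/\theta}/S_1(\theta)$ is at least $Q(\theta)$. By Markov's inequality, with probability at least $1-\sqrt\theta-o(1)$,
$$\sum_{l\ne l^*}e^{(y_l-y_{l^*})/\theta}\le1/Q(\theta)-1\le2\sqrt\theta .$$
On this event all the differences $y_{l^*}-y_l$, $l\neq l^*$, exceed $\theta$. The errors in (5) and (8) can thus at most halve them. Consequently $\sum_{l\ne l^*}w_l\le2\sqrt\theta+o(1)$ whenever $\vartheta_n\le\theta/2$. Let $\theta\downarrow0$. ∎

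### B. Proof of Theorem 2

For $k=k_0$ and $L\le l<2L$ we have $\sqrt n\,\eta^2\le C$. By (C3),
$$R(\bar v_L)^{1/2}\le\Big\|L^{-1}\sum_lP_lW\Big\|+\Big\|L^{-1}\sum_lr_l\Big\|+O^*(1).$$
By (C5), the square of the first term is at most $3tL$ whp.

The function $p$ has mean zero, and its $j$th Fourier coefficient is $O(1/|j|)$. Parseval's identity gives the following version of the integral of Franel (1924):
$$\Big|\int_0^1p(lx)p(l'x)\,dx\Big|\le C\sum_{j,j'\ge1:\;jl=j'l'}\frac1{jj'}\le C\,\frac{\gcd(l,l')^2}{ll'} .$$
Moreover,
$$\sum_{l,l'<2L}\gcd(l,l')^2\le\sum_{d<2L}d^2(2L/d)^2\le8L^3.$$
Hence $\|L^{-1}\sum_ll^{-t}p(l\,\cdot)\|^2\le CL^{-2t-1}$. Since $g$ is bounded, (C1) yields, whp,
$$R(\bar v_L)\le C\{L+nL^{-2t-1}+nL^{-2\beta}\}\le Cn^{1/(2\beta+1)}.$$

For $\check v$, condition on the first $n'$ observations. Put $h_1=(\hat m_{k_01}-m)/\sigma$, which is $O^*(n^{-1/3})$ by (C4), and put $h=\bar v_L-v$. The validation criterion, minus its value at $v$, is a sum of independent copies of
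$$h(X)+\{\epsilon-h_1(X)\}^2\{e^{-h(X)}-1\}.$$
Write $R=R(\bar v_L)$. Since $h$ is bounded and $n\|h_1\|_\infty^4\to0$, the mean of this sum lies between $cR-o(1)$ and $CR+o(1)$. Its variance is at most $CR$.

There are $O(\log n)$ candidates. By Chebyshev's inequality, whp each sum is within $\sqrt R\log n$ of its mean. Thus $R(\check v)\le C\min_LR(\bar v_L)+C\log^2n$, and the first part applies. ∎

### C. Proof of Theorem 3

(a) If $l<n^{1/(4t)}$, then $R(\hat v_{kl})\ge b_l\ge c\sqrt n$. For the other pairs in $\mathcal M_n'$ we have $\sqrt n\,\eta^2\le C$. So (C3) and (C5) give $R(\hat v_{kl})=\{1+o(1)\}(tl+b_l)$ uniformly. Minimizing over $l$ by means of (C1) proves the claim.

(b) The upper bound is Theorem 2 with $\beta=t+1/2$. For the lower bound put $J=\lceil n^{1/(2t+2)}\rceil$ and $J_0=J^{1-1/(5t)}$. On $\mathcal M_n'$, (C3) gives

$$\|e_{kl}-(P_lW-r_l)\|_\infty=O^*(J^{2/5})\qquad\text{for }l\ge J_0. \tag{10}$$

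We test $e_w=\sum w_{kl}e_{kl}$ against two functions. The first detects the noise of the fine partitions, and the second the bias of the coarse ones.

*The first test function.* Choose an interval $E$, lying on one side of $1/2$, on which $|g|\ge c$. Let $q$ be a step function on the partition into $J$ cells, supported in $E$. Put
$$\psi_q(x)=\{q(x)-(-1)^tq(1-x)\}\,g(1-x).$$
Then $\|\psi_q\|\asymp\|q\|$. Since $p(l(1-x))=(-1)^tp(lx)$ almost everywhere, $\psi_q$ is orthogonal to $g\,p(l\,\cdot)$ for every $l$.

Let $\Pi$ be the projection onto the space of those $\psi_q$ which are also orthogonal to $\omega(v_l^*-v)$ for all $l<J_0$. Its rank $d$ satisfies $cJ\le d\le J$, and whp $\|\Pi W\|^2\le2d$. By (C1), $\|\Pi r_l\|\le C\sqrt n\,l^{-t-1}$, which is $O(J^{2/5})$ for $l\ge J_0$.

The function $\psi_q/\omega$ is a step function on $J$ cells multiplied by a fixed Lipschitz function. Approximating it by constants on $l\ge J$ cells shows that $\|\psi_q-P_l\psi_q\|^2\le C(J/l)\|\psi_q\|^2$. Hence there is a constant $C_1\ge1$ such that $\operatorname{tr}(P_l\Pi)\ge d/2$ for $l>J_1:=C_1J$. For every $l$ this trace is nonnegative.

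For $l<J_0$, (C4) and the choice of $\Pi$ give $\langle e_{kl},\Pi W\rangle=O^*(\sqrt{J_0J})=o(J)$. For $l\ge J_0$, (10) and (C5) give
$$\langle e_{kl},\Pi W\rangle=\operatorname{tr}(P_l\Pi)+O^*(J^{9/10}).$$
Write $w_+=\sum_{l>J_1}w_l$. On an event which does not depend on $w$ and holds whp, we conclude that

$$\sqrt{2d}\,\|e_w\|\ge w_+d/2-o(J). \tag{11}$$

*The second test function.* Choose a rational $x_0=j_0/q_0\in[0,1)$ with $v^{(t)}(x_0)\ne0$. Let $I=(x_0,\,x_0+1/(q_0J_1))$. If $j/l\neq x_0$, then $|j/l-x_0|\ge1/(q_0l)$. So $I$ contains no knot of any partition with $l\le J_1$.

Let $\psi$ be the Legendre polynomial of degree $t$ on $I$, with $\|\psi\|=1$. For $l\le J_1$, the fit $\hat v_{kl}$ is a polynomial of degree less than $t$ on $I$. Therefore
$$\langle e_{kl},\psi/\omega\rangle=-\sqrt n\int v\psi .$$
This number is the same for all such pairs, and its modulus has order $\sqrt n\,J^{-t-1/2}\asymp\sqrt J$.

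For $l>J_1$, (C1) gives $|\langle r_l,\psi/\omega\rangle|\le C\sqrt n\,l^{-t}|I|^{1/2}\le C\sqrt J$. Also $\langle P_lW,\psi/\omega\rangle=O^*(1)$, and the remainder in (10) contributes $O^*(J^{-1/10})$. Thus

$$\|e_w\|\ge\{c(1-w_+)-Cw_+\}\sqrt J. \tag{12}$$

If $w_+$ is below a sufficiently small constant, use (12). Otherwise use (11). In both cases $R(\hat v_w)=\|e_w\|^2\ge cJ$. ∎

## Appendix I. Verification of the analytical properties (C1) and (C2)

*Property (C1).* On a cell with left end $x_0$, Taylor's formula gives
$$v(x)=\text{(a polynomial of degree}<t)+l^{-t}v^{(t)}(x_0)p(lx)+O(l^{-\beta}).$$
The projection onto such polynomials with weight $\omega^2$ is bounded in the supremum norm, uniformly over cells. It maps $p(l\,\cdot)$ to a function of size $O(1/l)$, because $p$ is orthogonal to these polynomials and $\omega^2$ is Lipschitz. This gives the expansion of $r_l$, and squaring gives that of $b_l$. Finally, $b_l>0$ for every $l$, since $v^{(t)}\not\equiv0$. The lower bound follows.

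*Property (C2).* Let $P_l^0$ be the projection onto $\mathcal S^t_l$. As $\omega$ is positive and Lipschitz, $\|P_l-P_l^0\|\le C/l$. Replacing $P_l,P_{l'}$ by $P_l^0,P_{l'}^0$ therefore changes the trace by $O(1)$.

Let $\Pi_z$ be the projection in $L^2(\mathbb R)$ onto piecewise polynomials of degree less than $t$ with knots $z+\mathbb Z$. Put $\chi(z)=\sum_{j<t}\|\Pi_z\phi_j\|^2$. This function is 1-periodic and Lipschitz, and $\int_0^1\chi=\gamma_t$. For $0<z<1$ we have $0<\chi(z)<t$, because $\Pi_z\phi_0\notin\{0,\phi_0\}$. So $0<\gamma_t<t$.

Rescale the cell $[i/l,(i+1)/l]$ to $[0,1]$. The nearby knots of the second partition are then within $O(\delta)$ of the grid $i(l-l')/l+\mathbb Z$. Inner products of the Legendre bases are Lipschitz in the knots, so
$$\operatorname{tr}(P^0_lP^0_{l'})=\sum_{i=0}^{l-1}\{\chi(i(l-l')/l)+O(\delta)\}=l\Big\{\int_0^1\chi((l-l')y)\,dy+O(\delta)\Big\}.$$
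Here the error of the Riemann sum is $O(|l-l'|/l)=O(\delta)$. The last integral equals $\gamma_t$.

Next put $\varrho(z)=\int_0^1p(y)p(y+z)\,dy$. This function is 1-periodic and Lipschitz, and has mean zero. The same rescaling gives
$$\int_0^1g(y)^2p(ly)p(l'y)\,dy=\int_0^1g(y)^2\varrho((l-l')y)\,dy+O(\delta).$$
By (C1), the second assertion holds with
$$\rho(j)=\frac{\int g(y)^2\varrho(jy)\,dy}{\varrho(0)\int g^2}.$$
Integration by parts gives $|\rho(j)|\le C/|j|$. On $[0,1]$, $\varrho$ is a nonconstant polynomial with $|\varrho|\le\varrho(0)$, so equality holds at only finitely many points. Hence $|\rho(j)|<1$ for each $j\ne0$, and $\sup_{j\ne0}|\rho(j)|<1$.

## Appendix II. Verification of the probabilistic properties (C3)–(C6)

### A. A coupling

For a function $\psi$ of bounded variation put
$$\nu_0(\psi)=\sum_i\psi(X_i)-n\int\psi f,\qquad\nu_1(\psi)=\sum_i\epsilon_i\psi(X_i),\qquad\nu_2(\psi)=\sum_i(\epsilon_i^2-1)\psi(X_i).$$

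We use the theorem of Tusnády (1977); see also Castelle and Laurent-Bonvalot (1998). It couples the empirical process of $n$ independent uniform points of $[0,1]^2$ with a Brownian bridge on $[0,1]^2$. Whp the uniform distance between the two is $O(n^{-1/2}\log^2n)$.

Apply it to the probability transforms of $(X_i,\epsilon_i)$. Integrate by parts in the second variable against $z$ and $(z^2-1)/\sqrt2$, both truncated at $|z|=\log n$. Whp the truncation affects no observation, and it changes the centering and the Gaussian terms by $o(1)$. The two functions are centered and orthonormal under $N(0,1)$. They therefore produce independent white noises $\tilde W,W$ such that, over all intervals $I$,
$$\nu_1(\mathbf 1_I)=\sqrt n\,\tilde W(\sqrt f\,\mathbf 1_I)+O^*(1),\qquad\nu_2(\mathbf 1_I)=2\sqrt n\,W(\omega\mathbf 1_I)+O^*(1).$$
In the same way $\nu_0$ is approximated by a time-changed Brownian bridge. Lévy's modulus of continuity then gives $\nu_j(\mathbf 1_I)=O^*(\sqrt{n|I|}+1)$ for $j=0,1,2$.

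For $N\le n$, let $\|\psi\|_N$ be the supremum, over intervals of length at most $1/N$, of the supremum of $|\psi|$ plus the total variation of $\psi$ on the interval. This norm is submultiplicative. Let $\psi$ vanish outside an interval $I$ with $|I|\ge1/N$. Cut $I$ into at most $2N|I|$ pieces of length at most $1/N$, and integrate by parts on each. We get

$$\nu_j(\psi)=O^*\big(n|I|\sqrt{N/n}\,\|\psi\|_N\big), \tag{13}$$

$$|\nu_1(\psi)-\sqrt n\,\tilde W(\sqrt f\psi)|+|\nu_2(\psi)-2\sqrt n\,W(\omega\psi)|=O^*(N|I|\,\|\psi\|_N). \tag{14}$$

These bounds hold pathwise, so $\psi$ may depend on the data.

### B. Properties (C3) and (C4)

Put $N=k+l$, $h_1=(\hat m_{kl}-m)/\sigma$ and $h_2=\hat v_{kl}-v$. The bound on the coefficients gives $\|h_1\|_N\le C$ and $\|h_2\|_l\le C$. With $K=h_2-1+(1+h_1^2)e^{-h_2}$, direct calculation shows that

$$\Lambda_{kl}=2\nu_1(h_1e^{-h_2})+\nu_2(1-e^{-h_2})-\nu_0(K)-n\int Kf. \tag{15}$$

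Since $K\ge c(h_1^2+h_2^2)$, (13) gives $\Lambda_{kl}\le-c(\tilde b_k+b_l)+O^*(n^{3/4})$. Together with (C1), this proves the last assertion of (C4).

Let $\psi$ be a polynomial of admissible degree on one cell $I$ of the relevant partition, and zero elsewhere. Then $\|\psi\|_N\le C\|\psi\|_\infty$ and $\|\psi\|^2\ge c|I|\,\|\psi\|_\infty^2$. Up to positive factors, the derivatives of the log-likelihood in the direction $\psi$, for the mean and for the log-variance, are

$$U_1(\psi)=\nu_1(\psi\sigma^{-1}e^{-h_2})-\nu_0(\psi\sigma^{-1}h_1e^{-h_2})-n\int\psi\sigma^{-1}h_1e^{-h_2}f,$$

$$U_2(\psi)=\nu_2(\psi e^{-h_2})-2\nu_1(\psi h_1e^{-h_2})+\nu_0(\psi(K-h_2))+n\int\psi(K-h_2)f .$$

*The mean.* Let $k\ge n^{\kappa_0}$, and let $m_k$ be the cellwise Taylor approximation of $m$. It satisfies the coefficient bound for large $n$, and $\|m_k-m\|_N\le Ck^{-s}$. For $\psi=(\hat m_{kl}-m_k)\mathbf 1_I$, a step in the direction $-\psi$ is feasible. Hence $U_1(\psi)\ge0$.

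The weight $\sigma^{-2}e^{-h_2}f$ is bounded above and below. So (13) gives $\|\psi\|_\infty=O^*(\eta_1)$, where $\eta_1=\sqrt{N/n}+k^{-s}$. Thus $\|h_1\|_N=O^*(\eta_1)$.

*The log-variance.* Let $v_l^*$ minimize $\int(y+e^{v-y})f$ over the admissible log-variances $y$. For $\psi=(\hat v_{kl}-v_l^*)\mathbf 1_I$, optimality of $\hat v_{kl}$ and of $v^*_l$ gives
$$U_2(\psi)\ge0,\qquad\int\psi\,(1-e^{v-v_l^*})f\ge0.$$
In $U_2$, apply (13) with $l$ in place of $N$ to the terms free of $h_1$, and with $N$ to the others. Combining the two inequalities, we obtain
$$c\|\psi\|^2\le\int\psi\,(e^{v-v^*_l}-e^{v-\hat v_{kl}})f=O^*\big(|I|(\sqrt{l/n}+\eta_1^2)\|\psi\|_\infty\big).$$
So $\|\hat v_{kl}-v_l^*\|_\infty=O^*(\sqrt{l/n}+\eta_1^2)$. On $\mathcal M_n'$ we have $\eta_1^2\le Cn^{-1/2}$, which completes the proof of (C4).

*Linearization.* Now let also $l\ge n^{\kappa_0}$. Comparing $v^*_l$ on each cell with the Taylor polynomial of $v$ gives $\|v_l^*-v\|_N\le Cl^{-t}$. Thus $\|h_1\|_N+\|h_2\|_N=O^*(\eta)=o(1)$. By (A0) the maximizer is then interior, so $U_1=U_2=0$.

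Expand $U_2$ and use (13), (14) and $N\le n\eta^2$. For $\|\psi\|_\infty\le1$ this gives
$$\langle e_{kl},\omega\psi\rangle=W(\omega\psi)+O^*(\sqrt n\,|I|\eta^2).$$
The function $\Delta=e_{kl}+r_l-P_lW$ belongs to $\omega\mathcal S_l^t$, and $r_l$ is orthogonal to this space. Hence $\|\Delta\|_\infty=O^*(\sqrt n\,\eta^2)$, which is the first assertion of (C3). The equation $U_1=0$ gives the same for $\tilde e_{kl}=\sqrt n\,\tilde\omega(\hat m_{kl}-m)$.

Finally, $K=h_1^2+h_2^2/2+O^*(\eta^3)$. By (13)–(15),
$$\Lambda_{kl}=\{2\tilde W(\tilde e_{kl})-\|\tilde e_{kl}\|^2\}+\{2W(e_{kl})-\|e_{kl}\|^2\}+O^*(n\eta^3).$$
The second brace equals $G_l-\|\Delta\|^2=G_l+O^*(n\eta^4)$, and the first is treated alike. This proves (C3).

### C. Properties (C5) and (C6)

Diagonalizing $H$ gives
$$\log Ee^{\theta Z}\le\frac{\theta^2\operatorname{Var}Z}{2(1-2\|H\|\theta)},\qquad0<\theta<\frac1{2\|H\|}.$$
Property (C5) follows by the Chernoff bound, as in Laurent and Massart (2000).

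For (C6), thresholds above $2\sqrt{\log n}$ may be replaced by $\infty$, in view of (C5). Let $\zeta^*$ be a centered Gaussian vector with the covariances $c_{ll'}$ of $\zeta$. We first compare $\zeta$ with $\zeta^*$ by the interpolation method of Chernozhukov et al. (2015) and Koike (2019).

Write $\zeta_l=\langle W,H_lW\rangle-\operatorname{tr}H_l+W(\alpha_l)$. For smooth $\Psi$ with bounded derivatives, Gaussian integration by parts gives
$$E\zeta_l\Psi(\zeta)=\sum_{l'}E\,\Gamma_{ll'}\,\partial_{l'}\Psi(\zeta),\qquad\Gamma_{ll'}=\langle H_lW+\alpha_l,\;2H_{l'}W+\alpha_{l'}\rangle .$$
Here $E\Gamma_{ll'}=c_{ll'}$. The difference $\Gamma_{ll'}-c_{ll'}$ is a quadratic form whose standard deviation and operator norm are $O(n^{-c})$. Differentiating along $\sqrt\theta\,\zeta+\sqrt{1-\theta}\,\zeta^*$ and using (C5), we get
$$|E\Psi(\zeta)-E\Psi(\zeta^*)|\le\tfrac12\sup_x\sum_{l,l'}|\partial_l\partial_{l'}\Psi(x)|\cdot E\max_{l,l'}|\Gamma_{ll'}-c_{ll'}|\le Cn^{-c}\log n\cdot\sup_x\sum_{l,l'}|\partial_l\partial_{l'}\Psi(x)| .$$

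Take for $\Psi$ a smooth step of width $1/\log n$, applied to $\Theta^{-1}\log\sum_le^{\Theta(x_l-z_l)}$ with $\Theta=\log^2n$. The sum of the second derivatives is then $O(\log^3n)$. Such functions bound the indicator of $\{x_l\le z_l\text{ for all }l\}$ from both sides, at the price of shifting the thresholds by $O(1/\log n)$. The shift multiplies each $\bar\Phi(z_l)$ by $1+o(1)$. It thus suffices to prove (C6) for $\zeta^*$.

Put $p_l=e^{-z_l^2/2}$. The normal comparison lemma (Leadbetter et al. (1983), Sec. 4.2) states that, when all $|c_{ll'}|\le\rho_1<1$ for $l\neq l'$,
$$\Big|P(\zeta^*_l\le z_l\text{ for all }l)-\prod_l\{1-\bar\Phi(z_l)\}\Big|\le C\sum_{l<l'}|c_{ll'}|\,(p_lp_{l'})^{1/(1+|c_{ll'}|)} .$$
We have $\max_lp_l\le n^{-c}$ and $\sum_lp_l\le C\sqrt{\log n}$. Fix a small $\kappa>0$. Pairs with $|l-l'|>n^\kappa$ have $|c_{ll'}|\le Cn^{-\kappa}$, and contribute $O(n^{-\kappa}\log n)$. The remaining pairs contribute at most
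$$Cn^\kappa\big(\max_lp_l\big)^{(1-\rho_1)/(1+\rho_1)}\sum_lp_l,$$
which tends to zero for small $\kappa$. Since $\max_l\bar\Phi(z_l)\to0$, the product equals $\exp\{-\sum_l\bar\Phi(z_l)\}+o(1)$. This proves (C6).
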